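\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\B{\mathbb B}\def\E{\mathbb E}\def\F{\mathbb F}\def\G{\mathbb G}
\def\N{\mathbb N}\def\P{\mathbb P}\def\R{\mathbb R}\def\W{\mathbb W}
\def\Cc{\mathcal C}\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Hc{\mathcal H}
\def\Lc{\mathcal L}\def\Pc{\mathcal P}\def\Wc{\mathcal W}\def\Tc{\mathcal T}\def\Ic{\mathcal I}
\def\xb{\mathbf x}\def\yb{\mathbf y}\def\wb{\mathbf w}\def\bb{\mathbf b}
\def\mub{\overline\mu}\def\nub{\bar\nu}\def\dd{\mathrm d}
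\def\Leb{\mathrm{Leb}}\def\one{\mathbf 1}\def\eps{\varepsilon}\def\wc{\wedge\cdot}

\title{McKean--Vlasov optimal control:\\ strong dynamic programming without Lipschitz conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the dynamic programming principle for the strong formulation of non--Markovian McKean--Vlasov control with common noise. The coefficients are assumed to have linear growth, to be continuous in the state and the law, and to give pathwise uniqueness. The rewards are lower semi--continuous in the state and the law, with a quadratic lower bound. The dependence on time and on the control is only Borel. If the idiosyncratic Brownian motion has positive dimension, the strong and weak values also coincide. Examples show that the principle can fail once continuity, uniqueness or semi--continuity is dropped. For controls adapted to the common noise, we only need Borel data and pathwise uniqueness for the equation with frozen law. If the controller holds an independent uniform variable at the initial time, the principle holds for all Borel data. Throughout, a control is admissible only if the negative parts of its rewards are integrable.
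\end{abstract}

\section{Introduction}

This paper concerns the dynamic programming principle (DPP) for the optimal control of McKean--Vlasov equations with common noise. The state is driven by an idiosyncratic Brownian motion $W$ and a common one $B$. The dynamics and the rewards involve the conditional law, given the common noise, of the path and of the control. We are interested in the strong formulation, where the control and the state are adapted to the initial path and to $(W,B)$, and we ask how much regularity the DPP requires there.

\medskip
Dynamic programming on a space of laws goes back to Lauri\`ere and Pironneau \cite{LP}, who worked with densities. Pham and Wei treated feedback controls \cite{PW18} and controls adapted to the common noise \cite{PW17}, and Bayraktar, Cosso and Pham \cite{BCP} considered open--loop controls without common noise. The most general results with common noise that we know are those of Djete, Possama\"i and Tan \cite{DPT}. They obtain the DPP for the weak formulation with Borel data. For strong controls adapted to $B$, called $\B$--strong, they assume that the coefficients are Lipschitz in the path and the law \cite[Theorem 3.2]{DPT}. For general strong controls \cite[Theorem 3.4]{DPT}, they also assume that the coefficients are continuous in the control, and that the rewards have linear growth and are jointly lower semi--continuous in the path, the law and the control. These conditions let them use the equality of the strong and weak values proved in \cite{DPT2}. They explain in \cite[Remark 3.6]{DPT} why conditioning cannot be applied directly: after an intermediate time, a strong control still uses the past of $W$, which the past of the state need not reveal.

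\medskip
The later results we know for strong open--loop controls keep Lipschitz dynamics. Without common noise, and in Hilbert spaces, Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} prove a DPP at deterministic times for a value function defined on random variables. They need only measurability in the control and its law. They pass to a function of the law when the rewards are locally uniformly continuous in the state and its law, and they show that this step can fail for measurable rewards. Rud\`a \cite[Example 3.3]{Ruda} shows that forgetting the past of the noise can change the value. With common noise, Denkert, Kharroubi and Pham \cite{DKP} derive a DPP by Poisson randomisation, for continuous and Lipschitz coefficients. In discrete time, the role of initial randomness was stressed by Motte and Pham \cite{MP}.

\medskip
Our main result, Theorem \ref{thm:main}, gives both conclusions of \cite[Theorem 3.4]{DPT}, namely the strong DPP and the equality with the weak value, with no Lipschitz condition and no regularity in the control variable. As in \cite{DPT2}, $W$ must have positive dimension for the second conclusion. Apart from growth bounds, we ask that the coefficients be continuous and the rewards lower semi--continuous in the path and the law, and that pathwise uniqueness hold. The volatilities may be degenerate and controlled. This covers square--root diffusions and fixed costs of action. We show by examples that none of the three requirements can be deleted. Thus the obstruction described in \cite{DPT} is real, and does not come from the method of proof.

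\medskip
Two further results need no continuity. Theorem \ref{thm:B} gives the $\B$--strong DPP for Borel data, as soon as the equation with frozen law has pathwise uniqueness. Theorem \ref{thm:Borel} gives the DPP for strong solutions and arbitrary Borel data, provided that the controller holds an independent uniform variable at the initial time. It follows that the Markovian strong value function of \cite{DPT} satisfies the DPP for all Borel data at every positive initial time. In these statements, the negative parts of the rewards of an admissible control are required to be integrable.

\medskip
The proofs do not use the weak DPP. We follow the scheme of measurable selection, conditioning and concatenation of \cite{BS,ET,CTT,DPT}, and apply it to a Borel parametrisation of the strong solutions themselves. To compare values, we follow \cite{DPT2} in discretising a weak control and simulating it from independent uniform variables. Two things have to change. First, step approximations do not work for data which are only Borel in time and control. We therefore resample them so that the law of the control at each time is preserved exactly, and Lusin's theorem then replaces continuity. Second, Gronwall's lemma is replaced by a compactness argument of the type introduced by Kaneko and Nakao \cite{KN} and Gy\"ongy and Krylov \cite{GK}; see \cite{MBKM} for McKean--Vlasov equations without common noise. Conditional laws are carried to the limit as in \cite{CDL,HSS,DPT2}.

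\medskip
Section \ref{sec:form} defines the control problems. Section \ref{sec:DPP} states the results, first in general and then in the Markovian case, and gives the counterexamples. The proofs are in Section \ref{sec:proofs}, and the stability theorem for the state equation is in the appendix.

\medskip
\noindent{\bf Notations.} $(i)$ For a Polish space $E$, $\Pc(E)$ is the set of its Borel probability measures, $\Pc_p(E)$ the subset with a finite moment of order $p$, and $\Wc_p$ the Wasserstein distance. Laws are denoted by $\Lc$. We use the convention $\infty-\infty=-\infty$ in sums and integrals. A function $v$ is upper semi--analytic if each set $\{v>c\}$ is analytic. It is then universally measurable. We write $I:=[0,1]$, and $\Leb$ for the uniform law on $I$. The letter $\iota$ denotes a Borel embedding into $I$ of the Polish space at hand, and $\iota^{-1}$ is extended by a constant outside the range of $\iota$.

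\smallskip
\noindent $(ii)$ We fix $T>0$, $p\ge0$, integers $n\ge1$ and $d,\ell\ge0$, a complete separable metric space $(U,\rho)$ and $u_0\in U$. The space $\Cc^k:=C([0,T],\R^k)$ carries the uniform norm $\|\cdot\|$. For a measure $\nu$ on $\Cc^n$, or on $\Cc^n\times I$, $\nu(t)$ is its image when the path is stopped at $t$. We denote by $\W^k_t$ the law of a $k$--dimensional process which vanishes on $[0,t]$ and is a Brownian motion on $[t,T]$.

\section{Weak and strong formulations of the control problem}\label{sec:form}

The \emph{data} are Borel maps
\[
(b,\sigma,\sigma_0,L):[0,T]\times\Cc^n\times\Pc(\Cc^n\times U)\times U\longrightarrow\R^n\times\R^{n\times d}\times\R^{n\times\ell}\times\R,\qquad g:\Cc^n\times\Pc(\Cc^n)\longrightarrow\R .
\]
We write $H:=(\sigma,\sigma_0)$, with values in $\R^{n\times(d+\ell)}$.

\subsection{A weak formulation}

We split the notion of weak control of \cite[Definition 2.1]{DPT} into two parts.

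\begin{definition}\label{def:setup}
Let $(t,\nu)\in[0,T]\times\Pc(\Cc^n)$. A \emph{set--up} at $(t,\nu)$ consists of a complete probability space, two complete filtrations $\G\subseteq\F$ indexed by $[t,T]$, and a random element $(\zeta,W,B)$ of $\Cc^n\times\Cc^d\times\Cc^\ell$, such that
\begin{enumerate}[label=$(\roman*)$]
\item $\zeta$ is $\Fc_t$--measurable, with law $\nu(t)$;
\item $Z:=(W,B)$ vanishes on $[0,t]$ and is an $\F$--Brownian motion on $[t,T]$, and $B$ is $\G$--adapted;
\item $\Fc_t\vee\sigma(W)$ is independent of $\Gc_T$, and
\begin{equation}\label{eq:H}
\P[D|\Gc_s]=\P[D|\Gc_T],\quad\text{for all } s\in[t,T],\ D\in\Fc_s\vee\sigma(W).
\end{equation}
\end{enumerate}
\end{definition}

Consider, in a set--up, a $\Cc^n$--valued variable $X$ such that $X_{s\wc}$ is $\Fc_s$--measurable for $s\ge t$, and a $U$--valued $\F$--predictable process $\alpha$. Put
\[
\mu_s:=\Lc(X_{s\wc}|\Gc_T),\qquad \mub_s:=\Lc(X_{s\wc},\alpha_s|\Gc_T),\qquad f_s:=f(s,X_{s\wc},\mub_s,\alpha_s)\ \text{ for } f\in\{b,H,L\}.
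\]
By \eqref{eq:H}, one may condition on $\Gc_s$ instead of $\Gc_T$. We take $\mu$ continuous and, after a change on a $\dd s\otimes\P$--null set, $\mub$ predictable.

\begin{definition}\label{def:control}
The pair $\gamma=(X,\alpha)$ is a \emph{control} if $\int_t^T(|b_s|+|H_s|^2)\dd s<\infty$ a.s.,
\begin{equation}\label{eq:SDE}
X=\zeta+\int_t^{t\vee\cdot}b_s\,\dd s+\int_t^{t\vee\cdot}H_s\,\dd Z_s,\quad\text{a.s.},
\end{equation}
and
\[
N(\gamma):=\E\bigg[\|X\|^p+\int_t^T\big(\rho(\alpha_s,u_0)^p+L_s^-\big)\dd s+g(X,\mu_T)^-\bigg]<\infty .
\]
Its reward is $J(\gamma):=\E\big[\int_t^TL_s\,\dd s+g(X,\mu_T)\big]\in(-\infty,\infty]$.
\end{definition}

The weak value $V_W(t,\nu)$ is the supremum of $J$ over all controls in all set--ups at $(t,\nu)$, with $\sup\emptyset=-\infty$.

\begin{remark}\label{rem:neg}
The terms $L^-$ and $g^-$ do not appear in the admissibility condition of \cite{DPT}. They impose no further restriction when the rewards have a lower bound of order $p$, which is the case in \cite[Theorem 3.4]{DPT}. For arbitrary rewards, some condition of this kind is needed. Otherwise a non--integrable gain before an intermediate time could cancel a non--integrable loss after it, and the reward could not be split.
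\end{remark}

\subsection{Strong formulations}

Let $\Omega^1:=\Cc^n\times I\times\Cc^d$ and $\Omega:=\Omega^1\times\Cc^\ell$, with canonical element $(\zeta,\xi,W,B)$. The variable $\xi$ is a private signal, known at the initial time. For $(t,\lambda)\in[0,T]\times\Pc(\Cc^n\times I)$, set
\[
\P^1_{t,\lambda}:=\lambda(t)\otimes\W^d_t,\qquad \P_{t,\lambda}:=\P^1_{t,\lambda}\otimes\W^\ell_t .
\]
Let $\Fc_s$ and $\Gc_s$ be the $\P_{t,\lambda}$--augmentations of $\sigma(\zeta,\xi,Z_{s\wc})$ and $\sigma(B_{s\wc})$. This is a set--up, which we call canonical. We denote by $\Gamma(t,\lambda)$ the set of its controls, and by $\Gamma^\B(t,\lambda)$ the subset for which $\alpha$ is $\G$--predictable. The suprema of $J$ over these sets are $V(t,\lambda)$ and $V^\B(t,\lambda)$. For $\nu\in\Pc(\Cc^n)$ we define
\[
V_S(t,\nu):=V(t,\nu\otimes\delta_0),\qquad V_S^\B(t,\nu):=V^\B(t,\nu\otimes\delta_0),\qquad V_R(t,\nu):=V(t,\nu\otimes\Leb),
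\]
and write $\Gamma_S(t,\nu)$, $\Gamma^\B_S(t,\nu)$ and $\Gamma_R(t,\nu)$ for the corresponding sets of controls.

\medskip
Up to Remark \ref{rem:neg}, $V_S$ and $V_S^\B$ are the strong and $\B$--strong values of \cite[Section 2.2]{DPT}. We call $V_R$ the randomised strong value. Clearly $V_S\le V_R\le V_W$. A control includes its state process, so these definitions require neither existence nor uniqueness for \eqref{eq:SDE}.

\medskip
Finally, $\Tc_t$ is the set of $[t,T]$--valued stopping times of the raw filtration of $B$. We regard them as functions on $\Cc^\ell$.

\section{The dynamic programming principle}\label{sec:DPP}

\subsection{The general case}

\subsubsection{The strong control problem}

\begin{assumption}\label{ass:main}
We have $p=2$, and the following holds.
\begin{enumerate}[label=$(\roman*)$]
\item There is a constant $C$ such that, for all $(s,\xb,u)$, $\nub\in\Pc_2(\Cc^n\times U)$ and $\nu\in\Pc_2(\Cc^n)$,
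\begin{align*}
\big(|b|^2+|H|^2+L^-\big)(s,\xb,\nub,u)&\le C\Big(1+\|\xb\|^2+\rho(u,u_0)^2+\int\big(\|\yb\|^2+\rho(v,u_0)^2\big)\nub(\dd\yb,\dd v)\Big),\\
g(\xb,\nu)^-&\le C\Big(1+\|\xb\|^2+\int\|\yb\|^2\nu(\dd\yb)\Big).
\end{align*}
\item For each $(s,u)$, the map $(b,H)(s,\cdot,\cdot,u)$ is continuous on $\Cc^n\times\Pc_2(\Cc^n\times U)$.
\item For each $(s,u)$, the map $L(s,\cdot,\cdot,u)$ is lower semi--continuous on $\Cc^n\times\Pc_2(\Cc^n\times U)$. The map $g$ is lower semi--continuous on $\Cc^n\times\Pc_2(\Cc^n)$.
\item Pathwise uniqueness holds: if $(X,\alpha)$ and $(X',\alpha)$ are controls in the same set--up, then $X=X'$ a.s.
\end{enumerate}
\end{assumption}

Here $\Pc_2$ carries the distance $\Wc_2$. A \emph{control process} is a predictable $\alpha$ with $\E\int_t^T\rho(\alpha_s,u_0)^2\dd s<\infty$. By Corollary \ref{cor:exist}, under this assumption and for $\nu\in\Pc_2(\Cc^n)$, each control process determines exactly one control. The supremum below is therefore a supremum over control processes, as in \cite{DPT}.

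\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold. Then $V_S$ is upper semi--analytic and, for all $(t,\nu)\in[0,T]\times\Pc_2(\Cc^n)$ and $\tau\in\Tc_t$,
\begin{equation}\label{eq:DPP}
V_S(t,\nu)=\sup_{\gamma\in\Gamma_S(t,\nu)}\E\bigg[\int_t^\tau L_s\,\dd s+V_S(\tau,\mu_\tau)\bigg].
\end{equation}
If $d\ge1$, then moreover $V_S=V_R=V_W$ on $[0,T]\times\Pc_2(\Cc^n)$.
\end{theorem}

\begin{remark}
$(i)$ For two controls $(X,\alpha)$ and $(X',\alpha)$, one has $\Wc_2(\mub_s,\mub'_s)^2\le\E[\|X_{s\wc}-X'_{s\wc}\|^2|\Gc_T]$. By the inequalities of Doob, Jensen and Bihari, pathwise uniqueness then holds if
\[
|(b,H)(s,\xb,\nub,u)-(b,H)(s,\xb',\nub',u)|^2\le\kappa\big(\|\xb-\xb'\|^2+\Wc_2(\nub,\nub')^2\big),
\]
with $\kappa$ concave and increasing, $\kappa(0)=0$ and $\int_{0+}\dd r/\kappa(r)=\infty$. With $\kappa$ linear, we see that the hypotheses of \cite[Theorem 3.4]{DPT} imply Assumption \ref{ass:main}.

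\smallskip
$(ii)$ The argument of Yamada and Watanabe \cite{YW}, applied to $\E|X_s-X'_s|$, gives pathwise uniqueness for
\[
\dd X_s=\big(\alpha_s+\E[X_s|\Gc_s]-X_s\big)\dd s+\sqrt{|X_s|}\,(\dd W_s+\dd B_s),\qquad U=\R .
\]
Assumption \ref{ass:main} also allows a fixed cost $-\one_{\{u\ne0\}}$ in $L$. Each of these two features is excluded in \cite[Theorem 3.4]{DPT}.

\smallskip
$(iii)$ The equality of the values needs $d\ge1$. If $d=0$ and $\nu$ is a Dirac mass, then $\mu_T$ is a Dirac mass for every $\gamma\in\Gamma_S(t,\nu)$. For $\dd X_s=\alpha_s\dd s$, $U=[-1,1]$ and $t<T$, rewarding the conditional variance of $X_T$ thus gives $V_S<V_R$.
\end{remark}

\subsubsection{The $\B$--strong control problem}

\begin{assumption}\label{ass:frozen}
Consider any $t\in[0,T]$, any filtered probability space with a Brownian motion $Z$ on $[t,T]$, and any predictable process $(m,\alpha)$ with values in $\Pc_p(\Cc^n\times U)\times U$. Then two continuous adapted solutions of
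\[
\dd X_s=b(s,X_{s\wc},m_s,\alpha_s)\dd s+H(s,X_{s\wc},m_s,\alpha_s)\dd Z_s,\quad s\in[t,T],
\]
which agree on $[0,t]$ are a.s.\ equal.
\end{assumption}

This holds, for instance, if $(b,H)$ is Lipschitz in $\xb$, uniformly in the other variables. The dependence on the law may be any Borel one, so that the McKean--Vlasov equation itself may have several solutions or none.

\begin{theorem}\label{thm:B}
Let Assumption \ref{ass:frozen} hold. Then $V_S^\B$ is upper semi--analytic and, for all $(t,\nu)\in[0,T]\times\Pc(\Cc^n)$ and $\tau\in\Tc_t$,
\[
V^\B_S(t,\nu)=\sup_{\gamma\in\Gamma^\B_S(t,\nu)}\E\bigg[\int_t^\tau L_s\,\dd s+V^\B_S(\tau,\mu_\tau)\bigg].
\]
\end{theorem}

\subsubsection{Strong control problems with Borel data}

\begin{theorem}\label{thm:Borel}
For arbitrary Borel data, $V_S$ and $V_R$ are upper semi--analytic. For all $(t,\nu)\in[0,T]\times\Pc(\Cc^n)$ and $\tau\in\Tc_t$,
\begin{equation}\label{eq:DPPR}
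V_R(t,\nu)=\sup_{\gamma\in\Gamma_R(t,\nu)}\E\bigg[\int_t^\tau L_s\,\dd s+V_R(\tau,\mu_\tau)\bigg],
\end{equation}
and
\begin{equation}\label{eq:sandwich}
\sup_{\gamma\in\Gamma_S(t,\nu)}\E\bigg[\int_t^\tau L_s\,\dd s+V_S(\tau,\mu_\tau)\bigg]\le V_S(t,\nu)\le\sup_{\gamma\in\Gamma_S(t,\nu)}\E\bigg[\int_t^\tau L_s\,\dd s+V_R(\tau,\mu_\tau)\bigg].
\end{equation}
If $d=0$, the first inequality in \eqref{eq:sandwich} is an equality.
\end{theorem}

\subsection{The Markovian case}

Write $[\nu]_s\in\Pc(\R^n)$ for the marginal at time $s$ of $\nu\in\Pc(\Cc^n)$. We call the data \emph{Markovian} if $(b,H,L)(s,\xb,\nub,u)$ depends on $(\xb,\nub)$ only through $\xb_s$ and the image of $\nub$ under $(\yb,v)\mapsto(\yb_s,v)$, and $g(\xb,\nu)$ depends only on $(\xb_T,[\nu]_T)$. As in \cite[Section 3.2]{DPT}, let
\[
V_S^\circ(t,m):=\sup\big\{V_S(t,\nu):[\nu]_t=m\big\},\qquad m\in\Pc(\R^n).
\]
In \cite{DPT}, the DPP for this function is obtained under all the hypotheses of their Theorem 3.4. At positive times, none of them is needed.

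\begin{corollary}\label{cor:Markov}
For arbitrary Borel Markovian data, $V_S^\circ$ is upper semi--analytic. For all $t\in(0,T]$, $m\in\Pc(\R^n)$ and $\tau\in\Tc_t$,
\[
V_S^\circ(t,m)=\sup_{\nu:\,[\nu]_t=m}\ \sup_{\gamma\in\Gamma_S(t,\nu)}\E\bigg[\int_t^\tau L_s\,\dd s+V_S^\circ\big(\tau,[\mu_\tau]_\tau\big)\bigg].
\]
\end{corollary}

\subsection{Discussion: the role of the assumptions}

In the first three examples, $d=1$, $\ell$ is arbitrary, $H=0$, $L=0$, and the data are bounded. Each of them violates exactly one of the conditions $(ii)$--$(iv)$ of Assumption \ref{ass:main}. The drift vanishes on $[0,1]$. Hence, for $(t,\nu,\tau)=(0,\delta_0,1)$, the identity \eqref{eq:DPP} would read $V_S(0,\delta_0)=V_S(1,\delta_0)$. Let $\mathrm{cl}(x):=(-1)\vee x\wedge1$.

\begin{example}[Rewards which are not lower semi--continuous]\label{ex:reward}
The mechanism here is that of the counterexamples to law and time invariance in \cite{CGKPR,Ruda}. Let $n=1$, $T=2$, $U=[-1,1]$ and $b=h(s)u$. The function $h$ is smooth, positive on $(1,2)$, zero elsewhere, and has integral $1$. Take for $g$ one of
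\[
g_1(\xb,\nu):=\one_{\{[\nu]_2=(\delta_{-1}+\delta_1)/2\}},\qquad g_2(\xb,\nu):=\one_{\{|\xb_2|=1\}}-\Big|\int\mathrm{cl}\,\dd[\nu]_2\Big| .
\]
The first does not depend on $\xb$, and the second is Lipschitz in $\nu$. In both cases $V_S(0,\delta_0)=1$, which is attained by $\alpha_s=\mathrm{sgn}(W_1)\one_{\{s>1\}}$.

Now let $\gamma\in\Gamma_S(1,\delta_0)$. By Blumenthal's law, $\limsup_kX_{1+1/k}/\int_1^{1+1/k}h$ is a.s.\ constant. On $\{X_2=1\}$, we have $\alpha=1$ a.e.\ on $(1,2)$, so this constant is $1$. On $\{X_2=-1\}$ it is $-1$. One of these two events is therefore null, and $V_S(1,\delta_0)=0$ for $g_1$. For $g_2$, put $q:=\P[|X_2|=1|\Gc_T]$. Then $|\E[X_2|\Gc_T]|\ge(2q-1)^+$, so that $J(\gamma)\le\E[q-(2q-1)^+]\le1/2$.
\end{example}

\begin{example}[Discontinuous drift]
Extend the previous example to $T=3$ and $n=2$. The first coordinate is unchanged. The drift of the second is $\one_{\{s>2\}}g_i$, evaluated at the first coordinate and its law, for $i=1$ or $i=2$. The terminal reward is $\mathrm{cl}(\xb^2_3)$, which is Lipschitz. The system is triangular, so it has a unique solution for each $\alpha$. The values at times $0$ and $1$ are those of Example \ref{ex:reward}.
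\end{example}

\begin{example}[Lack of uniqueness]
Let $n=1$, $T=2$, and let $U$ be a singleton. For $s>1$, let $b$ be the projection of $2\xb_s/(s-1)$ onto $[-2(s-1),2(s-1)]$, and let $b=0$ for $s\le1$. This drift is jointly continuous. A solution started from zero satisfies $|X_s|\le((s-1)^+)^2$, so the projection is inactive. The solutions are thus $X_s=c((s-1)^+)^2$ with $|c|\le1$. Let $g(\xb,\nu)$ be the variance of $\mathrm{cl}$ under $[\nu]_2$. From time $0$ we may take $c=\mathrm{sgn}(W_1)$. From time $1$, Blumenthal's law makes $c$ deterministic. Hence $V_S(0,\delta_0)=1$ and $V_S(1,\delta_0)=0$. Here $V_S=V_S^\B$, so Assumption \ref{ass:frozen} cannot be deleted from Theorem \ref{thm:B} either.
\end{example}

With $d=0$ and $g=g_1$, Example \ref{ex:reward} gives $V_S^\circ(0,\delta_0)=0$. It also gives $V_S^\circ(1,\delta_0)=1$, since a fair sign can be stored in the path before time $1$. So $t=0$ cannot be included in Corollary \ref{cor:Markov} in general. Our last example, based on Tanaka's equation, shows that \eqref{eq:DPPR} is not the weak DPP in another form.

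\begin{example}[$V_R<V_W$ for Borel rewards]
Let $n=2$, $d=1$, $\ell=0$, $U=\{-1,1\}$ and $L=0$, with $\dd X^1_s=\alpha_s\dd W_s$ and $\dd X^2_s=\alpha_s\dd s$. Let $g$ be the indicator of $\{\xb^2=\int_0^\cdot\mathrm{sgn}(\xb^1_s)\dd s\}$, with $\mathrm{sgn}(0)=1$. A weak solution of Tanaka's equation gives $V_W(0,\delta_0)=1$.

For $\gamma\in\Gamma_R(0,\delta_0)$, we have $X^1=F(\xi,W)$ for some Borel map $F$, and $X^1$ is a Brownian motion independent of $\xi$. On $\{g=1\}$, $W$ equals $\widehat W:=\int_0^\cdot\mathrm{sgn}(X^1_s)\dd X^1_s$. Replacing $X^1$ by $-X^1$ leaves $\widehat W$ unchanged. The events $\{X^1=F(\xi,\widehat W)\}$ and $\{-X^1=F(\xi,\widehat W)\}$ therefore have the same probability, and they are a.s.\ disjoint. Hence $V_R(0,\delta_0)\le1/2$.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

We first describe strong controls as Borel maps on $\Omega$. We then prove the lemmata on measurability, concatenation and approximation, and deduce the theorems.

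\subsection{Reformulation on the canonical space}

Let $h\in L^2([0,T],\R^{n\times(d+\ell)})$ and $s_i:=iT/k$. Define $h^{(k)}$ to be $0$ on $[0,s_1]$ and, on $(s_i,s_{i+1}]$, the mean of $h$ over $(s_{i-1},s_i]$. The maps $h\mapsto h^{(k)}$ are linear contractions of $L^2$, and they converge strongly to the identity. For $z\in\Cc^{d+\ell}$, the integral $\Ic_k(h,z):=\int_0^\cdot h^{(k)}\dd z$ is a finite sum, and is continuous in $(h,z)$. In any set--up, let $\tau\ge t$ be a stopping time and $K$ a predictable process with $\int_\tau^T|K_s|^2\dd s<\infty$ a.s. Then
\begin{equation}\label{eq:Ik}
\Ic_k\big(K\one_{(\tau,T]},Z-Z_{\tau\wc}\big)\longrightarrow\int_\tau^{\tau\vee\cdot}K_s\,\dd Z_s,\quad\text{uniformly, in probability},
\end{equation}
because the integrands are predictable and converge a.s.\ in $L^2(\dd s)$.

\medskip
For $\omega\in\Omega$, let $[\omega]_s:=(\zeta,\xi,W_{s\wc},B_{s\wc})(\omega)$. A \emph{plan} is a Borel map $\phi=(Y,\alpha):[0,T]\times\Omega\to\Cc^n\times U$ such that $\phi_s(\omega)=\phi_s([\omega]_s)$. It is a \emph{$\B$--plan} if $\alpha$ depends only on $(s,B)$. Given a plan and $(t,\lambda)$, we put
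\[
X:=Y_T,\qquad\mub_s(\bb):=\P^1_{t,\lambda}\circ\phi_s(\cdot,\bb)^{-1},\qquad f_s:=f(s,Y_s,\mub_s(B),\alpha_s)\ \text{ for }f\in\{b,H,L\},
\]
and let $\mu_T$ be the first marginal of $\mub_T(B)$. The processes $f_s$ are Borel functions of $(s,[\omega]_s)$, hence predictable. We define $N(\phi)$ and $J(\phi)$ by the formulas of Definition \ref{def:control}. We say that $\phi$ \emph{solves the equation at} $(t,\lambda)$ if, under $\P_{t,\lambda}$,
\begin{enumerate}[label=(P\arabic*)]
\item $\int_t^T(|b_s|+|H_s|^2)\dd s<\infty$, a.s.;
\item \eqref{eq:SDE} holds;
\item $Y_s=X_{s\wc}$, for $\dd s\otimes\P_{t,\lambda}$--a.e.\ $(s,\omega)\in[t,T]\times\Omega$.
\end{enumerate}
It is \emph{admissible} if in addition $N(\phi)<\infty$. Define
\[
e_k:=1\wedge\Big\|X-\zeta-\int_t^{t\vee\cdot}b_s\,\dd s-\Ic_k\big(H\one_{(t,T]},Z\big)\Big\|,
\]
with $e_k:=1$ where the integral in (P1) is infinite. By \eqref{eq:Ik},
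\begin{equation}\label{eq:crit}
\text{under (P1), the limit }\lim_k\E^{\P_{t,\lambda}}[e_k]\text{ exists, and it is zero if and only if (P2) holds.}
\end{equation}

\begin{lemma}\label{lem:plan}
An admissible plan defines a control $(Y_T,\alpha)\in\Gamma(t,\lambda)$ with the same $N$ and $J$. Conversely, each $(X,\alpha)\in\Gamma(t,\lambda)$ comes from an admissible plan such that $Y_s$ is everywhere stopped at $s$ and, a.s., $Y_s=X_{s\wc}$ for all $s\in[t,T]$. The same holds for $\B$--plans and $\Gamma^\B(t,\lambda)$.
\end{lemma}

\begin{proof}
By (P2), $X$ is adapted. By (P3) and Fubini's theorem, $\mub_s(B)=\Lc(X_{s\wc},\alpha_s|\Gc_T)$ a.e. This proves the first claim. Conversely, $(X_{s\wc},\alpha_s)$ is $\F$--predictable. It is thus indistinguishable from a predictable process of the raw filtration \cite[Lemma I.2.17]{JS}, and such a process is a Borel function of $(s,[\omega]_s)$. We stop its first component at $s$, and extend it by $(0,u_0)$ before $t$. If $\alpha$ is $\G$--predictable, we apply the same argument to $\alpha$ with the filtration of $B$.
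\end{proof}

\subsection{Technical lemmata}

\subsubsection{Measurability, conditioning and concatenation}

In this part the data are only Borel.

\begin{lemma}\label{lem:meas}
There is a family of plans $(\phi^c)_{c\in\N^\N}$, jointly Borel in $(c,s,\omega)$, with the following properties. The set $D:=\{(t,\lambda,c):\phi^c\text{ is admissible at }(t,\lambda)\}$ is Borel, $N(\phi^c)$ and $J(\phi^c)$ are Borel in $(t,\lambda,c)$, and
\[
V(t,\lambda)=\sup\big\{J(\phi^c):(t,\lambda,c)\in D\big\}.
\]
Consequently $V$ is upper semi--analytic. For each $\eps>0$, there is a universally measurable map $c_\eps$ such that, whenever $\Gamma(t,\lambda)\neq\emptyset$, the plan $\phi^{c_\eps(t,\lambda)}$ is admissible at $(t,\lambda)$ and has reward at least $(V(t,\lambda)-\eps)\wedge\eps^{-1}$. The same holds for $V^\B$, with $\B$--plans.
\end{lemma}

\begin{proof}
Fix a countable algebra generating the Borel sets of $[0,T]\times\Omega$. Let $(h_i)_{i\in\N}$ enumerate its simple functions with rational values in $I$, and set
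\[
\phi^c_s(\omega):=\iota^{-1}\Big(\limsup_{k\to\infty}h_{c_k}(s,[\omega]_s)\Big)\in\Cc^n\times U .
\]
Let $\phi$ be an admissible plan at $(t,\lambda)$. Let $\mathsf m$ be the image of $(\dd s+\delta_T)\otimes\P_{t,\lambda}$ under $(s,\omega)\mapsto(s,[\omega]_s)$. Some sequence $(h_{c_k})$ converges to $\iota\circ\phi$ in $L^1(\mathsf m)$ and $\mathsf m$--a.e. Then $\phi^c=\phi$, $(\dd s+\delta_T)\otimes\P_{t,\lambda}$--a.e. By Fubini's theorem, the two flows $\mub$ agree $(\dd s+\delta_T)\otimes\W^\ell_t$--a.e. So $\phi^c$ is admissible, with the same reward as $\phi$. With Lemma \ref{lem:plan}, this gives the formula for $V$.

The maps $(t,\lambda)\mapsto\P^1_{t,\lambda}$ and $(t,\lambda)\mapsto\P_{t,\lambda}$ are Borel, and the integral of a jointly Borel function against a Borel kernel is Borel. Hence $\mub_s(\bb)$ is jointly Borel in $(t,\lambda,c,s,\bb)$. It follows that $N$, $J$ and $\E^{\P_{t,\lambda}}[e_k]$ are Borel in $(t,\lambda,c)$, and that (P1) and (P3) are Borel conditions. By \eqref{eq:crit}, $D$ is Borel.

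The supremum of a Borel function over the sections of a Borel set is upper semi--analytic, and has universally measurable $\eps$--optimal selectors in the sense stated \cite[Propositions 7.47 and 7.50]{BS}. For $\B$--plans, we code $Y$ and $\alpha$ separately, the latter as a function of $(s,B_{s\wc})$.
\end{proof}

Fix $(t,\lambda)$, $\tau\in\Tc_t$, and a control $\gamma\in\Gamma(t,\lambda)$, represented by a plan $\phi=(Y,\alpha)$ as in Lemma \ref{lem:plan}. Write $\bb^\tau:=\bb_{\tau(\bb)\wc}$. By Galmarino's test, $\tau(\bb^\tau)=\tau(\bb)$. Fix a Borel isomorphism $j:I\times\Cc^d\to I$. We restart the problem at $\tau$, and store the past of $W$ in the signal:
\[
\Theta:=\big(Y_\tau,\ j(\xi,W_{\tau\wc}),\ W-W_{\tau\wc},\ B-B_{\tau\wc}\big):\Omega\longrightarrow\Omega .
\]
Let $\Theta^1$ consist of the first three components. Let $\lambda_\tau(\bb)$ be the law of the first two components of $\Theta(\cdot,\bb)$ under $\P^1_{t,\lambda}$. We also write $\lambda_\tau$ for $\lambda_\tau(B)$. Its first marginal is a.s.\ $\mu_\tau$.

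Both $\Theta^1(\cdot,\bb)$ and $\lambda_\tau(\bb)$ depend on $\bb$ only through $\bb^\tau$. For fixed $\bb$, the time $\tau(\bb)$ is deterministic, and the later increments of $W$ are independent of $(\zeta,\xi,W_{\tau(\bb)\wc})$. This gives the first identity below. The second follows from it and from the strong Markov property of $B$:
\begin{equation}\label{eq:restart}
\P^1_{t,\lambda}\circ\Theta^1(\cdot,\bb)^{-1}=\P^1_{\tau(\bb),\lambda_\tau(\bb)}\ \text{ for every }\bb,\qquad\Lc(\Theta|B_{\tau\wc})=\P_{\tau,\lambda_\tau}\ \text{ a.s.}
\end{equation}

A \emph{continuation} is a family of plans $(\psi^\bb)_{\bb\in\Cc^\ell}$, jointly Borel, which depends on $\bb$ only through $\bb^\tau$. All quantities attached to $\psi^\bb$ are computed at $(\tau(\bb),\lambda_\tau(\bb))$, and carry the superscript $\bb$. The concatenation is
\[
\tilde\phi_s(\omega):=\begin{cases}\phi_s(\omega),&s<\tau(\omega),\\ \psi_s^{B(\omega)}(\Theta(\omega)),&s\ge\tau(\omega).\end{cases}
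\]
It is a plan. Indeed, $[\omega]_s$ determines whether $\tau\le s$ and, in that case, determines $B_{\tau\wc}$ and $[\Theta(\omega)]_s$. It is a $\B$--plan if $\phi$ and all the $\psi^\bb$ are.

\begin{lemma}\label{lem:concat}
The plan $\tilde\phi$ solves the equation at $(t,\lambda)$ if and only if $\psi^\bb$ solves it at $(\tau(\bb),\lambda_\tau(\bb))$ for $\W^\ell_t$--a.e.\ $\bb$. In that case
\[
N(\tilde\phi)=\E\bigg[\int_t^\tau\big(\rho(\alpha_s,u_0)^p+L^-_s\big)\dd s+N(\psi^B)\bigg]
\]
and, if this is finite, $J(\tilde\phi)=\E\big[\int_t^\tau L_s\,\dd s+J(\psi^B)\big]$.
\end{lemma}

\begin{proof}
We mark with a tilde the quantities attached to $\tilde\phi$. For $s<\tau(\bb)$, the flow of $\tilde\phi$ at $(s,\bb)$ is $\mub_s(\bb)$. For $s\ge\tau(\bb)$, the first identity in \eqref{eq:restart} shows that it is $\mub^\bb_s(\bb-\bb^\tau)$. Hence, for $f\in\{b,H,L\}$,
\begin{equation}\label{eq:ident}
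\tilde f_s=f_s\ \text{ for }s<\tau,\qquad\tilde f_s=f^B_s(\Theta)\ \text{ for }s\ge\tau,\qquad(\tilde X,\tilde\mu_T)=(X^B,\mu_T^B)(\Theta).
\end{equation}
By the second identity in \eqref{eq:restart}, (P1) holds for $\tilde\phi$ if and only if it holds for a.e.\ $\psi^\bb$. Assume that it does. Since $\phi$ satisfies (P2) and $Y_\tau=X_{\tau\wc}$, we have a.s.
\[
R:=\tilde X-\zeta-\int_t^{t\vee\cdot}\tilde b_s\dd s-\int_t^{t\vee\cdot}\tilde H_s\dd Z_s=\tilde X-Y_\tau-\int_\tau^{\tau\vee\cdot}\tilde b_s\dd s-\int_\tau^{\tau\vee\cdot}\tilde H_s\dd Z_s .
\]
By \eqref{eq:Ik} and \eqref{eq:ident}, $e_k^B(\Theta)\to1\wedge\|R\|$ in probability. Then \eqref{eq:restart}, \eqref{eq:crit} and dominated convergence give
\[
\E[1\wedge\|R\|]=\int\lim_k\E^{\P_{\tau(\bb),\lambda_\tau(\bb)}}\big[e_k^\bb\big]\,\W^\ell_t(\dd\bb).
\]
So (P2) holds for $\tilde\phi$ if and only if it holds for a.e.\ $\psi^\bb$.

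When it does, $\tilde X_{\tau\wc}=X_{\tau\wc}$ a.s., so $\tilde\phi$ satisfies (P3) on $[t,\tau)$. On $[\tau,T]$, by \eqref{eq:restart}, (P3) for $\tilde\phi$ is equivalent to (P3) for a.e.\ $\psi^\bb$. The two formulas follow from \eqref{eq:restart} and \eqref{eq:ident}, applied separately to positive and negative parts.
\end{proof}

\begin{lemma}\label{lem:DPP}
For all $(t,\lambda)$, $\tau\in\Tc_t$ and $\gamma\in\Gamma(t,\lambda)$,
\begin{equation}\label{eq:two}
J(\gamma)\le\E\bigg[\int_t^\tau L_s\,\dd s+V(\tau,\lambda_\tau)\bigg]\le V(t,\lambda).
\end{equation}
The same holds with $\Gamma^\B$ and $V^\B$.
\end{lemma}

\begin{proof}
Define $\Psi_\bb:\Omega\to\Omega$ by
\[
\Psi_\bb\big(\xb,j(a,\wb),\wb',\bb'\big):=\big(\xb_{t\wc},\,a,\,\wb+\wb',\,\bb^\tau+\bb'\big).
\]
Then $\psi_0^\bb:=\phi\circ\Psi_\bb$ is a continuation. We have $\Psi_{B(\omega)}(\Theta(\omega))=\omega$ a.s., so its concatenation is indistinguishable from $\phi$. By Lemma \ref{lem:concat}, $\psi_0^\bb$ is admissible for a.e.\ $\bb$, $N(\psi_0^B)$ is integrable, and $J(\gamma)=\E[\int_t^\tau L_s\dd s+J_0]$, where $J_0:=J(\psi_0^B)$. Since $-N(\psi_0^B)\le J_0\le V(\tau,\lambda_\tau)$, the first inequality follows.

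For the second, fix $\eps>0$. Choose a Borel map $\hat c$ which agrees with the selector $c_\eps$ of Lemma \ref{lem:meas} almost everywhere for the law of $(\tau,\lambda_\tau)$. Then $\psi_1^\bb:=\phi^{\hat c(\tau(\bb),\lambda_\tau(\bb))}$ is a continuation. We have just seen that $\Gamma(\tau,\lambda_\tau)\ne\emptyset$ a.s. So $\psi_1^\bb$ is admissible for a.e.\ $\bb$, and $J_1:=J(\psi_1^B)\ge(V(\tau,\lambda_\tau)-\eps)\wedge\eps^{-1}$.

For $k\ge1$, use $\psi_1^\bb$ on the Borel set $\{\bb:N(\psi_1^\bb)\le k,\ J(\psi_1^\bb)\ge J(\psi_0^\bb)\}$, and $\psi_0^\bb$ elsewhere. This is a continuation, and by Lemma \ref{lem:concat} its concatenation is admissible. Letting $k\to\infty$, monotone convergence gives
\[
V(t,\lambda)\ge\E\bigg[\int_t^\tau L_s\,\dd s+J_0\vee J_1\bigg]\ge\E\bigg[\int_t^\tau L_s\,\dd s+J_0\vee\big((V(\tau,\lambda_\tau)-\eps)\wedge\eps^{-1}\big)\bigg].
\]
We conclude by monotone convergence as $\eps\downarrow0$. All these constructions preserve $\B$--plans.
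\end{proof}

\begin{lemma}\label{lem:mono}
Suppose that $(\zeta,f(\zeta,\xi))$ has law $\lambda'(t)$ under $\lambda(t)$, for some Borel $f:\Cc^n\times I\to I$. Then $V(t,\lambda')\le V(t,\lambda)$. In particular, if $\lambda$ has first marginal $\nu$,
\begin{equation}\label{eq:mono}
V(t,\nu\otimes\delta_0)\le V(t,\lambda)\le V(t,\nu\otimes\Leb).
\end{equation}
The same holds for $V^\B$.
\end{lemma}

\begin{proof}
Take an admissible plan at $(t,\lambda')$, and substitute $f(\zeta,\xi)$ for its signal. This leaves the flow $\mub$ unchanged, and maps $\P_{t,\lambda}$ to $\P_{t,\lambda'}$. By \eqref{eq:crit}, the new plan is admissible at $(t,\lambda)$, with the same reward. For the first inequality in \eqref{eq:mono}, take $f=0$. For the second, take the conditional quantile function of $\xi$ given $\zeta$ under $\lambda(t)$.
\end{proof}

\subsubsection{Approximation of weak controls by strong controls}

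We use the distributional transform (see \cite{Ru}) in the following conditional form. Let $\chi$ be a real random variable, $\Hc$ a $\sigma$--field, and $F$ the conditional distribution function of $\chi$ given $\Hc$. Let $\upsilon$ be uniform and independent of $\Hc\vee\sigma(\chi)$. Then
\[
\eta:=F(\chi-)+\upsilon\big(F(\chi)-F(\chi-)\big)
\]
is uniform and independent of $\Hc$, and $\chi$ is a.s.\ equal to an $\Hc\vee\sigma(\eta)$--measurable variable. We call $\eta$ the \emph{transform of $\chi$ given $\Hc$}.

We also enlarge set--ups by variables independent of the whole space. Such a variable may be added to $\F$ from time $t$ on, or to both $\F$ and $\G$ from a time $s>t$ on. In either case Definition \ref{def:setup} remains satisfied, and controls keep their conditional laws and their rewards.

\begin{lemma}\label{lem:WR}
Under Assumption \ref{ass:main}, $V_W(t,\nu)\le V_R(t,\nu)$ for all $t<T$ and $\nu\in\Pc_2(\Cc^n)$.
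\end{lemma}

\begin{proof}
Let $(X,\alpha)$ be a control in a set--up at $(t,\nu)$. Add an independent uniform variable $\eta_0$ to $\Fc_t$.

\medskip
\emph{Step 1: a discretisation which preserves the law of the control.} For each $k$ there is a process $\beta$ with $\E\int_t^T\rho(\alpha_s,\beta_s)^2\dd s\le1/k$, of the following form. For some times $t<t_1<\dots<t_{q+1}=T$, we have $\beta=u_0$ on $[t,t_1]$, and $\beta=\beta^i$ on $(t_i,t_{i+1}]$, where $\beta^i$ is $\Fc_{t_i}$--measurable and takes finitely many values. To obtain it, approximate $\alpha$ by a predictable process with finitely many values, and then its level sets by finite unions of predictable rectangles. We do this in the original filtration, so that $\beta$ is independent of $\eta_0$.

The kernel $(s,v)\mapsto\Lc(\alpha_s|\beta_s=v)$, set equal to $\delta_{u_0}$ when $\P[\beta_s=v]=0$, is Borel. Let $Q$ be a Borel map such that $Q(s,v,\cdot)$ sends $\Leb$ to this law, and put
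\[
\alpha^k_s:=Q(s,\beta_s,\eta_0).
\]
For each $s$, the pair $(\alpha^k_s,\beta_s)$ has the law of $(\alpha_s,\beta_s)$. Hence
\[
\Lc(\alpha^k_s)=\Lc(\alpha_s)\ \text{ for all }s,\qquad\E\int_t^T\rho(\alpha^k_s,\alpha_s)^2\dd s\le4/k .
\]
Let $(X^k,\alpha^k)$ be the control given by Corollary \ref{cor:exist}. By Lemma \ref{lem:compact}, Theorem \ref{thm:stab} applies with $Y^k=X^k$ and $t_k=t$. It gives $\liminf_kJ(X^k,\alpha^k)\ge J(X,\alpha)$. It remains to prove that $J(X^k,\alpha^k)\le V_R(t,\nu)$ for fixed $k$.

\medskip
\emph{Step 2: independent sources of randomness.} Given $\Gc_s$, the $\sigma$--field $\Gc_T$ is independent of $\Fc_s\vee\sigma(W)$, by \eqref{eq:H}. Also, $W-W_{s\wc}$ is independent of $\Fc_s\supseteq\Gc_s$. Therefore
\begin{equation}\label{eq:CI}
\Fc_s\ \text{ and }\ \Gc_T\vee\sigma(W-W_{s\wc})\ \text{ are conditionally independent given }\Gc_s .
\end{equation}
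Add independent uniform variables $\upsilon_1,\dots,\upsilon_q$ to $\Fc_t$. For $i=1,\dots,q$, use $\upsilon_i$ to form the transform $\eta_i$ of $\iota(\beta^i)$ given
\[
\Hc_i:=\Gc_{t_i}\vee\sigma(\zeta,W_{t_i\wc},\eta_0,\dots,\eta_{i-1}).
\]
The variable $\eta_i$ is $\Fc_{t_i}$--measurable, and $\Gc_{t_i}\subseteq\Hc_i\subseteq\Fc_{t_i}$. So \eqref{eq:CI} gives $\Lc(\eta_i|\Hc_i\vee\Gc_T\vee\sigma(W))=\Lc(\eta_i|\Hc_i)=\Leb$. It follows that $\zeta$, $W$, $\eta_0,\dots,\eta_q$ and $\Gc_T$ are independent. A random variable involves only countably many sets of a generating family. Hence there is a real $\Gc_{t_i}$--measurable variable $\kappa_i$ such that $\beta^i$ is a.s.\ a Borel function of $(\kappa_i,\zeta,W_{t_i\wc},\eta_0,\dots,\eta_i)$.

Next, for each $i$, add a further independent uniform variable to both filtrations at time $t_i$. Use it to form the transform $\theta_i$ of $\kappa_i$ given $\sigma(B_{t_i\wc},\theta_1,\dots,\theta_{i-1})$. Then $\theta_i$ is $\Gc_{t_i}$--measurable, and $B-B_{t_i\wc}$ is independent of $\Gc_{t_i}$. So $\theta_1,\dots,\theta_q$ and $B$ are independent. Write $\eta:=(\eta_0,\dots,\eta_q)$ and $\theta:=(\theta_1,\dots,\theta_q)$. In the enlarged set--up,
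\begin{equation}\label{eq:indep}
(\zeta,\eta,W)\text{ is independent of }\Gc_T,\qquad(\theta,B)\text{ is }\Gc_T\text{--measurable}.
\end{equation}

\medskip
\emph{Step 3: removal of the common randomisation.} Consider the completed filtrations
\[
\Gc'_s:=\sigma(B_{s\wc})\vee\sigma(\theta_i:t_i\le s),\qquad\Fc'_s:=\Gc'_s\vee\sigma(\zeta,\eta_0,W_{s\wc})\vee\sigma(\eta_i:t_i\le s).
\]
They form a set--up, they are contained in $\G$ and $\F$, and $\alpha^k$ is $\F'$--predictable. Corollary \ref{cor:exist} provides a control $(X',\alpha^k)$ in this set--up. By \eqref{eq:indep}, an $\Fc'_T$--measurable variable has the same conditional law given $\Gc'_T$ and given $\Gc_T$. Thus $(X',\alpha^k)$ is also a control for $(\F,\G)$, and $X'=X^k$ by pathwise uniqueness.

Let $\xi:=\iota(\eta)$ and $\lambda:=\Lc(\zeta,\xi)$. As in Lemma \ref{lem:plan}, there is a jointly Borel family of plans $(\phi^\vartheta)_{\vartheta\in I^q}$ such that $(X^k_{s\wc},\alpha^k_s)=\phi_s^\theta(\zeta,\xi,W,B)$ for all $s\geq t$, a.s. By \eqref{eq:indep}, the flow of $\phi^\theta$ at $(t,\lambda)$, evaluated at $B$, is $\Lc(X^k_{s\wc},\alpha^k_s|\Gc_T)$. Moreover, $\theta$ is independent of $(\zeta,\xi,W,B)$, which has law $\P_{t,\lambda}$.

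By Fubini's theorem, $\phi^\vartheta$ satisfies (P1), (P3) and $N<\infty$ for a.e.\ $\vartheta$. By \eqref{eq:Ik}, $\int\E^{\P_{t,\lambda}}[e^\vartheta_m]\dd\vartheta\to0$ as $m\to\infty$. So \eqref{eq:crit} gives (P2) for a.e.\ $\vartheta$. Finally, by \eqref{eq:mono},
\[
J(X^k,\alpha^k)=\int_{I^q}J(\phi^\vartheta)\,\dd\vartheta\le V(t,\lambda)\le V_R(t,\nu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:RS}
Under Assumption \ref{ass:main}, and if $d\ge1$, $V_R(t,\nu)\le V_S(t,\nu)$ for all $t<T$ and $\nu\in\Pc_2(\Cc^n)$.
\end{lemma}

\begin{proof}
Let $(X,\alpha)\in\Gamma_R(t,\nu)$, and let $t_k\in(t,T)$ decrease to $t$. The laws of $(\xi,W_{t_k\wc})$ and of $W_{t_k\wc}$ have no atoms. So there is a Borel isomorphism $\Xi_k:I\times\Cc^d\to\Cc^d$ which sends the first to the second \cite[Theorem 17.41]{Ke}. Set
\[
W^k:=\Xi_k(\xi,W_{t_k\wc})+W-W_{t_k\wc}.
\]
Then $(\zeta,W^k,B)$ has the law of $(\zeta,W,B)$. Let $\F^k$ be its augmented filtration. For $s\ge t_k$, we have $\Fc^k_s=\Fc_s$ and $\dd W^k_s=\dd W_s$.

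The process $\tilde\alpha^k$, equal to $u_0$ on $[t,t_k]$ and to $\alpha$ afterwards, is therefore $\F^k$--predictable. Corollary \ref{cor:exist} gives a control $(X^k,\tilde\alpha^k)$ in the set--up $(\F^k,\G,\zeta,W^k,B)$. This set--up is a copy of the canonical one for $\nu\otimes\delta_0$, so $J(X^k,\tilde\alpha^k)\le V_S(t,\nu)$.

By Lemma \ref{lem:compact}, the laws of the $X^k$ are relatively compact in $\Pc_2(\Cc^n)$. In particular, $X^k_{t_k\wc}-\zeta\to0$ in probability. We apply Theorem \ref{thm:stab} in the original set--up, with $Y^k=X^k$ and $\alpha^k=\alpha$. The remainder in \eqref{eq:rem} is exactly $X^k_{t_k\wc}-\zeta$. By Assumption \ref{ass:main}$(i)$, the expected reward of $(X^k,\tilde\alpha^k)$ on $[t,t_k]$ is at least $-C(t_k-t)(1+2\E\|X^k\|^2)$, which tends to zero. Hence $\liminf_kJ(X^k,\tilde\alpha^k)\ge J(X,\alpha)$.
\end{proof}

\subsection{Proof of the theorems}

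\subsubsection{Proof of Theorem \ref{thm:Borel}}

The functions $V_S$ and $V_R$ are compositions of $V$ with Borel maps, so they are upper semi--analytic by Lemma \ref{lem:meas}. By \eqref{eq:mono},
\[
V_S(\tau,\mu_\tau)\le V(\tau,\lambda_\tau)\le V_R(\tau,\mu_\tau).
\]
Inserted in \eqref{eq:two}, this gives \eqref{eq:sandwich} and the inequality $\le$ in \eqref{eq:DPPR}. If $d=0$ and $\lambda=\nu\otimes\delta_0$, the new signal $j(\xi,W_{\tau\wc})$ is constant. Then $V(\tau,\lambda_\tau)=V_S(\tau,\mu_\tau)$ by Lemma \ref{lem:mono}, which proves the last claim.

For the inequality $\ge$ in \eqref{eq:DPPR}, let $(\pi_1,\pi_2):I\to I^2$ be a Borel map which sends $\Leb$ to $\Leb\otimes\Leb$. Given $\gamma\in\Gamma_R(t,\nu)$, let $\gamma'\in\Gamma_R(t,\nu)$ be obtained by substituting $\pi_1(\xi)$ for $\xi$. It has the same flow of laws as $\gamma$, and the same expected reward on $[t,\tau]$. Given $B$, the variable $\pi_2(\xi)$ is uniform and independent of $X'_{\tau\wc}$, and it is a Borel function of the new signal. Lemma \ref{lem:mono} gives $V(\tau,\lambda'_\tau)\ge V_R(\tau,\mu_\tau)$. The second inequality in \eqref{eq:two}, applied to $\gamma'$, concludes the proof.\qed

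\subsubsection{Proof of Theorem \ref{thm:main}}

Measurability and the case $d=0$ are contained in Theorem \ref{thm:Borel}. Let $d\ge1$. For $t<T$, Lemmata \ref{lem:WR} and \ref{lem:RS} give $V_S=V_R=V_W$ on $\Pc_2(\Cc^n)$. For $t=T$, all three values are $\int g(\xb,\nu)\nu(\dd\xb)$. For every control, $\mu_\tau\in\Pc_2(\Cc^n)$ a.s. The two ends of \eqref{eq:sandwich} therefore coincide, which is \eqref{eq:DPP}.\qed

\subsubsection{Proof of Theorem \ref{thm:B}}

By Lemmata \ref{lem:meas} and \ref{lem:DPP}, it is enough to show that $V^\B(t,\lambda)=V^\B_S(t,\nu)$ whenever $\lambda$ has first marginal $\nu$. By \eqref{eq:mono}, we only need $V^\B(t,\nu\otimes\Leb)\le V^\B_S(t,\nu)$.

Let $(X,\alpha)\in\Gamma^\B(t,\nu\otimes\Leb)$ be represented by a $\B$--plan $(Y,\alpha)$ as in Lemma \ref{lem:plan}. Add an independent uniform variable $\xi'$ to $\Fc_t$. The processes $\mub$ and $\alpha$ are functions of $(s,B)$, and $\mub_s\in\Pc_p(\Cc^n\times U)$ a.e. Thus $X(\zeta,\xi,W,B)$ and $X(\zeta,\xi',W,B)$ solve the same equation with frozen law, from the same initial path. By Assumption \ref{ass:frozen}, they are a.s.\ equal.

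By Fubini's theorem, there is $a\in I$ such that, a.s., $X_{s\wc}=Y_s(\zeta,a,W,B)$ for all $s\in[t,T]$. So $X$ is adapted to the augmented filtration of $(\zeta,W,B)$, and $(X,\alpha)$ defines an element of $\Gamma^\B_S(t,\nu)$ with the same reward.\qed

\subsubsection{Proof of Corollary \ref{cor:Markov}}

Let $\nu^{t,m}$ be the law of the path $s\mapsto\chi+(t-s)^+\eta\,(1,0,\dots,0)$, where $(\chi,\eta)$ has law $m\otimes\Leb$. We claim that
\begin{equation}\label{eq:Markov}
V^\circ_S(t,m)=V_R(t,\nu)=V_S(t,\nu^{t,m}),\quad\text{if }t>0,\ \nu(t)\in\Pc_p(\Cc^n)\text{ and }[\nu]_t=m .
\end{equation}
Let $\lambda$ be $\nu\otimes\Leb$ or $\nu^{t,m}\otimes\delta_0$. In both cases, some Borel function of $(\zeta,\xi)$ is uniform and independent of $\zeta_t$ under $\lambda(t)$. Let $\lambda'$ be any law under which $\zeta_t$ has law $m$. Sampling from the conditional law of $\lambda'(t)$ given $\zeta_t$, we obtain a Borel map $F$ of $\Cc^n\times I$ which sends $\lambda(t)$ to $\lambda'(t)$ and a.s.\ preserves $\zeta_t$. Extend it to $\Omega$ by leaving $(W,B)$ fixed.

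For $(X',\alpha')\in\Gamma(t,\lambda')$, put $X:=\zeta+(X'-\zeta)\circ F$ and $\alpha:=\alpha'\circ F$. Then $X=X'\circ F$ on $[t,T]$. As the data are Markovian, $(X,\alpha)$ belongs to $\Gamma(t,\lambda)$ and has the same reward. Hence $V(t,\lambda')\le V(t,\lambda)$. This yields
\[
V_S^\circ(t,m)\le V_R(t,\nu)\le V_S(t,\nu^{t,m})\le V_S^\circ(t,m),
\]
which is \eqref{eq:Markov}.

The identity $V^\circ_S(t,m)=V_S(t,\nu^{t,m})$ is clear for $t=0$. It also holds for $m\notin\Pc_p(\R^n)$, when there are no controls. So $V^\circ_S$ is upper semi--analytic. Finally, let $t>0$. For every control, \eqref{eq:Markov} gives $V_S^\circ(\tau,[\mu_\tau]_\tau)=V_R(\tau,\mu_\tau)$ a.s. The inequality $\le$ then follows from \eqref{eq:sandwich}. The inequality $\ge$ follows from \eqref{eq:DPPR} and \eqref{eq:Markov}, since a strong control is a randomised control which ignores its signal.\qed

\appendix
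\section{Stability of controlled McKean--Vlasov equations}

The first lemma is a form of the Scorza--Dragoni theorem.

\begin{lemma}\label{lem:Lusin}
Let $E_1$ and $E_2$ be Polish, and let $f:E_1\times E_2\to\R$ be Borel, and lower semi--continuous in its second variable. On a finite measure space, let $(y_k,z_k)\to(y,z)$ in measure, and suppose that each $y_k$ has the law of $y$. Then $(f(y,z)-f(y_k,z_k))^+\to0$ in measure. If $f$ is continuous in its second variable, then $f(y_k,z_k)\to f(y,z)$ in measure.
\end{lemma}

\begin{proof}
Let $(O_i)$ be a countable base of nonempty open sets of $E_2$, and $f_i:=\inf_{e\in O_i}f(\cdot,e)$. The sets $\{f_i<c\}$ are analytic, so $f_i$ is universally measurable. Fix $\delta>0$. By Lusin's theorem, there is a compact set $K\subseteq E_1$ on which all the $f_i$ are continuous, with values in $[-\infty,\infty)$, and such that $\{y\notin K\}$ has measure at most $\delta$.

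Since $f(e_1,e_2)=\sup\{f_i(e_1):e_2\in O_i\}$, the map $f$ is jointly lower semi--continuous on $K\times E_2$. Along any a.e.\ convergent subsequence, $(f(y,z)-f(y_k,z_k))^+\one_{\{y,y_k\in K\}}$ therefore tends to zero a.e. The complement of $\{y,y_k\in K\}$ has measure at most $2\delta$. This proves the first claim. For the second, apply it to $f$ and $-f$.
\end{proof}

\begin{lemma}\label{lem:compact}
Fix $(t,\nu)\in[0,T]\times\Pc_2(\Cc^n)$, a constant $C$ and a control process $\alpha$. Consider all processes $X=\zeta+\int_t^{t\vee\cdot}a_s\dd s+\int_t^{t\vee\cdot}K_s\dd Z_s$, each defined in some set--up at $(t,\nu)$, such that $\E\|X\|^2<\infty$ and
\[
|a_s|^2+|K_s|^2\le C\big(\chi_s+\E[\chi_s|\Gc_T]\big),\qquad\chi_s:=1+\|X_{s\wc}\|^2+\rho(\alpha'_s,u_0)^2 .
\]
Here $\alpha'$ is a control process such that, for each $s$, $\Lc(\alpha'_s)$ is $\Lc(\alpha_s)$ or $\delta_{u_0}$. The laws of these processes form a relatively compact subset of $\Pc_2(\Cc^n)$.
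\end{lemma}

\begin{proof}
For an integrable $\chi\ge0$, we have $\E[\chi(1\wedge\chi/c)]\to0$ as $c\to\infty$. So we may choose $c_i\ge2^i$ such that $\Phi(x):=\int_0^x\sum_{i\geq1}(1\wedge y/c_i)\dd y$ satisfies
\[
\E\Phi(\|\zeta\|^2)+\E\int_t^T\Phi\big(\rho(\alpha_s,u_0)^2\big)\dd s<\infty .
\]
Note that $\Phi(x)/x\to\infty$. Let $\Phi_M(x):=\int_0^x(\Phi'\wedge M)\dd y$. This function is convex and has at most linear growth. Its derivative is concave, so $\Phi_M(2x)\le4\Phi_M(x)$.

The Burkholder--Davis--Gundy inequality holds for convex functions with such a doubling bound, with constants depending only on that bound \cite{BDG}. We apply it to $x\mapsto\Phi_M(x^2)$. We then use Jensen's inequality, both in time and for the conditional expectation. This gives a constant $C'$, independent of $M$ and $X$, such that
\[
\E\Phi_M(\|X_{s\wc}\|^2)\le C'+C'\int_t^s\E\Phi_M(\|X_{r\wc}\|^2)\,\dd r .
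\]
Both sides are finite. By Gronwall's lemma and $M\to\infty$, $\E\Phi(\|X\|^2)$ is bounded over the family, and then so is $\E\int_t^T\Phi(|a_s|^2+|K_s|^2)\dd s$. Hence $\|X\|^2$ and $|a|^2+|K|^2$ are uniformly integrable.

If we truncate $a$ and $K$ at a fixed level, the resulting processes are tight by Kolmogorov's criterion. As the level grows, they approach the original ones in $L^2$, uniformly over the family. So the family is tight, which concludes the proof.
\end{proof}

\begin{theorem}\label{thm:stab}
Let Assumption \ref{ass:main} hold. Fix a set--up at $(t,\nu)\in[0,T)\times\Pc_2(\Cc^n)$, times $t_k\in[t,T]$ with $t_k\to t$, and control processes $\alpha$ and $\alpha^k$ such that
\[
\Lc(\alpha^k_s)=\Lc(\alpha_s)\ \text{ for all }s,\qquad\E\int_t^T\rho(\alpha^k_s,\alpha_s)^2\dd s\longrightarrow0 .
\]
Let $Y^k$ be random paths whose laws are relatively compact in $\Pc_2(\Cc^n)$, with $Y^k_{s\wc}$ $\Fc_s$--measurable for $s\ge t_k$. Put $\mub^k_s:=\Lc(Y^k_{s\wc},\alpha^k_s|\Gc_T)$ and $f^k_s:=f(s,Y^k_{s\wc},\mub^k_s,\alpha^k_s)$. Suppose that
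\begin{equation}\label{eq:rem}
Y^k-\zeta-\int_{t_k}^{t_k\vee\cdot}b^k_s\,\dd s-\int_{t_k}^{t_k\vee\cdot}H^k_s\,\dd Z_s\longrightarrow0,\quad\text{uniformly, in probability}.
\end{equation}
Then there is a unique $X$ such that $(X,\alpha)$ is a control. Moreover $\E\|Y^k-X\|^2\to0$, and
\begin{equation}\label{eq:lsc}
\liminf_k\E\bigg[\int_{t_k}^TL^k_s\,\dd s+g\big(Y^k,\Lc(Y^k|\Gc_T)\big)\bigg]\ge J(X,\alpha).
\end{equation}
\end{theorem}

\begin{proof}
We first show that $(Y^k)$ is Cauchy in probability. Let $k(i)$ and $k'(i)$ tend to infinity. It is enough to prove that $\|Y^{k(i)}-Y^{k'(i)}\|\to0$ in probability along a subsequence.

\medskip
\emph{Step 1: compactness.} We regard control processes as random elements of the Polish space $L^2([t,T],U)$. An element $a$ of this space is evaluated at time $s$ by the Borel rule $\iota^{-1}\big(\limsup_mm\int_{t\vee(s-1/m)}^s\iota(a_r)\dd r\big)$, which uses only $a|_{[t,s]}$. Let
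\[
\Upsilon^i:=\big(\zeta,W,B,\alpha^{k(i)},\alpha^{k'(i)},Y^{k(i)},Y^{k'(i)}\big),\qquad\Lambda^i:=\Lc(\Upsilon^i|\Gc_T).
\]
Denote by $E$ the product space in which $\Upsilon^i$ lives, and by $|e|$ the distance from $e\in E$ to a fixed point.

The laws of the $\Upsilon^i$ are relatively compact in $\Pc_2(E)$. So there are compact sets $K_m$ with $\E[(1+|\Upsilon^i|^2)\one_{\{\Upsilon^i\notin K_m\}}]\le4^{-m}$ for all $i$. The set
\[
\Big\{\Lambda\in\Pc_2(E):\int_{E\setminus K_m}(1+|e|^2)\Lambda(\dd e)\le2^{-m}\text{ for all }m\ge m_0\Big\}
\]
is relatively compact in $\Pc_2(E)$. By Markov's inequality, it contains $\Lambda^i$ with probability at least $1-2^{1-m_0}$. Thus $(\Upsilon^i,\Lambda^i)$ is tight in $E\times\Pc_2(E)$.

By Skorokhod's theorem, along a subsequence, copies of these pairs converge a.s.\ on another probability space to some $(\widehat\Upsilon,\widehat\Lambda)$. The two control components of the limit coincide, so we may write
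\[
\widehat\Upsilon=(\widehat\zeta,\widehat W,\widehat B,\widehat\alpha,\widehat\alpha,\widehat X,\widehat X').
\]
This variable is square integrable. By \eqref{eq:rem}, $\widehat X_{t\wc}=\widehat X'_{t\wc}=\widehat\zeta$.

\medskip
\emph{Step 2: the limit is a set--up.} For $s\in[t,T]$, let $r_s$ be the continuous map on $E$ which restricts the controls to $[t,s]$ and stops all paths at $s$, except the second component, which is kept whole. Let $r^\circ_s$ also stop the second component. Put $\widehat\Lambda_s:=\widehat\Lambda\circ r_s^{-1}$, and complete the filtrations
\[
\widehat\Gc_s:=\sigma(\widehat\Lambda_s),\qquad\widehat\Fc_s:=\widehat\Gc_s\vee\sigma\big(r_s^\circ(\widehat\Upsilon)\big).
\]
For bounded continuous $\varphi$ and $h$, the identity $\E[\varphi(\Upsilon^i)h(\Lambda^i)]=\E[h(\Lambda^i)\int\varphi\,\dd\Lambda^i]$ passes to the limit. Hence $\widehat\Lambda=\Lc(\widehat\Upsilon|\widehat\Gc_T)$. In particular, the conditional law of $r_s(\widehat\Upsilon)$ given $\widehat\Gc_T$ is $\widehat\Gc_s$--measurable. Since $\widehat\Fc_s\vee\sigma(\widehat W)=\widehat\Gc_s\vee\sigma(r_s(\widehat\Upsilon))$, this is \eqref{eq:H}.

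The third marginal of $\Lambda^i$ is $\delta_B$, so that of $\widehat\Lambda$ is $\delta_{\widehat B}$. Thus $\widehat B$ is $\widehat\G$--adapted. The marginal of $\Lambda^i$ on the first two components is $\nu(t)\otimes\W^d_t$. So $\widehat\Lambda_t$ is deterministic, $\widehat\Fc_t$ is generated by $\widehat\zeta$, and $(\widehat\zeta,\widehat W)$ is independent of $\widehat\Gc_T$.

Now let $s>t$. For large $i$, the pair $(r_s^\circ(\Upsilon^i),\Lambda^i\circ r_s^{-1})$ is $\Fc_s$--measurable by \eqref{eq:H}, hence independent of $Z-Z_{s\wc}$. Independence passes to the limit, and so does the independence of $\zeta$ and $Z$. Therefore $\widehat Z:=(\widehat W,\widehat B)$ is an $\widehat\F$--Brownian motion on $[t,T]$. We have obtained a set--up at $(t,\nu)$, in which $\widehat\alpha$ is predictable and $\widehat X,\widehat X'$ are adapted.

\medskip
\emph{Step 3: the limits solve the equation.} We treat $\widehat X$, the case of $\widehat X'$ being identical. Write $Y^i$, $\alpha^i$, $Z^i$, $\mub^i$, $b^i$, $H^i$ for the copies of the objects with index $k(i)$, and set $b^i$ and $H^i$ to zero up to $t_{k(i)}$. Let $\widehat m$, $\widehat b$ and $\widehat H$ be the flow of joint conditional laws and the coefficients of $(\widehat X,\widehat\alpha)$. The measures $\mub^i_s$ and $\widehat m_s$ are the images of $\Lambda^i$ and $\widehat\Lambda$ under the same evaluation map. An optimal coupling therefore gives
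\[
\int_t^T\Wc_2(\mub^i_s,\widehat m_s)^2\dd s\le C_T\,\Wc_2(\Lambda^i,\widehat\Lambda)^2\longrightarrow0,\quad\text{a.s.}
\]
We apply Lemma \ref{lem:Lusin} on the product of $[t,T]$ with the probability space. We take $y_i=(s,\alpha^i_s)$, whose law does not depend on $i$, and $z_i=(Y^i_{s\wc},\mub^i_s)$. It shows that $(b^i,H^i)\to(\widehat b,\widehat H)$ in measure.

The variables $\|Y^i\|^2+\rho(\alpha^i_s,u_0)^2$ are uniformly integrable on this product space, and so are their conditional expectations. By Assumption \ref{ass:main}$(i)$, the convergence thus holds in $L^2$. Doob's inequality gives
\[
\limsup_i\E\Big\|\int_t^{t\vee\cdot}H^i_s\dd Z^i_s-\Ic_m(H^i,Z^i)\Big\|^2\le4\,\E\int_t^T\big|\widehat H_s-\widehat H^{(m)}_s\big|^2\dd s,
\]
where $\widehat H$ is extended by zero before $t$. The right--hand side tends to zero as $m\to\infty$. For fixed $m$, $\Ic_m(H^i,Z^i)\to\Ic_m(\widehat H,\widehat Z)$ in probability. So the stochastic integrals converge in probability. By \eqref{eq:Ik}, the remainder in \eqref{eq:rem} has the same law for the copies as for the originals. Hence $(\widehat X,\widehat\alpha)$ satisfies \eqref{eq:SDE}, and it is a control by Assumption \ref{ass:main}$(i)$.

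\medskip
\emph{Step 4: conclusion.} Pathwise uniqueness gives $\widehat X=\widehat X'$. Thus $\|Y^{k(i)}-Y^{k'(i)}\|\to0$ in probability along the subsequence, and $(Y^k)$ is Cauchy in probability. By uniform integrability, it converges in $L^2$ to some $X$, which is adapted and satisfies $X_{t\wc}=\zeta$. Consequently $\E\int_t^T\Wc_2(\mub^k_s,\mub_s)^2\dd s\to0$ and $\E\,\Wc_2(\Lc(Y^k|\Gc_T),\mu_T)^2\to0$. The argument of Step 3, now on the original space, shows that $(X,\alpha)$ is a control. It is unique by assumption.

By Lemma \ref{lem:Lusin}, $(L_s-L^k_s\one_{\{s>t_k\}})^+\to0$ in measure. The analogous property for the terminal rewards follows from the lower semi--continuity of $g$. The negative parts of the rewards are uniformly integrable by Assumption \ref{ass:main}$(i)$. Fatou's lemma gives \eqref{eq:lsc}.
\end{proof}

\begin{corollary}\label{cor:exist}
Let Assumption \ref{ass:main} hold. In any set--up at $(t,\nu)\in[0,T]\times\Pc_2(\Cc^n)$, and for any control process $\alpha$, there is a unique $X$ such that $(X,\alpha)$ is a control.
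\end{corollary}

\begin{proof}
We may assume $t<T$. Let $\delta_k(s):=(s\wedge t)\vee(s-1/k)$. With the notation of Theorem \ref{thm:stab}, and with $\alpha^k=\alpha$ and $t_k=t$, consider the delayed equation
\[
X^k=\zeta+\int_t^{t\vee\cdot}b^k_s\,\dd s+\int_t^{t\vee\cdot}H^k_s\,\dd Z_s,\qquad Y^k_s:=X^k_{\delta_k(s)} .
\]
It defines a square--integrable $X^k$ explicitly, on successive intervals of length $1/k$. Since $\|Y^k_{s\wc}\|\le\|X^k_{s\wc}\|$, Lemma \ref{lem:compact} applies to $(X^k)$. The maps $\delta_k$ are $1$--Lipschitz and converge uniformly to the identity. So the laws of the $Y^k$ are relatively compact in $\Pc_2(\Cc^n)$ as well, and $\|Y^k-X^k\|\to0$ in probability. The last property is \eqref{eq:rem}, and Theorem \ref{thm:stab} applies.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCP} E. Bayraktar, A. Cosso and H. Pham. Randomized dynamic programming principle and Feynman--Kac representation for optimal control of McKean--Vlasov dynamics. \emph{Trans. Amer. Math. Soc.} 370, 2018.

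\bibitem{BS} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic optimal control: the discrete time case}. Academic Press, 1978.

\bibitem{BDG} D. L. Burkholder, B. J. Davis and R. F. Gundy. Integral inequalities for convex functions of operators on martingales. \emph{Proc. Sixth Berkeley Symp.}, vol. 2, 1972.

\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker. Mean field games with common noise. \emph{Ann. Probab.} 44, 2016.

\bibitem{CTT} J. Claisse, D. Talay and X. Tan. A pseudo--Markov property for controlled diffusion processes. \emph{SIAM J. Control Optim.} 54, 2016.

\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham and M. Rosestolato. Optimal control of path--dependent McKean--Vlasov SDEs in infinite dimension. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{DKP} R. Denkert, I. Kharroubi and H. Pham. A randomisation method for mean--field control problems with common noise. arXiv:2412.20782.

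\bibitem{DPT} M. F. Djete, D. Possama\"i and X. Tan. McKean--Vlasov optimal control: the dynamic programming principle. \emph{Ann. Probab.} 50, 2022. Statement numbers refer to arXiv:1907.08860.

\bibitem{DPT2} M. F. Djete, D. Possama\"i and X. Tan. McKean--Vlasov optimal control: limit theory and equivalence between different formulations. \emph{Math. Oper. Res.} 47, 2022.

\bibitem{ET} N. El Karoui and X. Tan. Capacities, measurable selection and dynamic programming, part II: application in stochastic control problems. arXiv:1310.3364.

\bibitem{GK} I. Gy\"ongy and N. Krylov. Existence of strong solutions for It\^o's stochastic equations via approximations. \emph{Probab. Theory Related Fields} 105, 1996.

\bibitem{HSS} W. Hammersley, D. \v{S}i\v{s}ka and \L. Szpruch. Weak existence and uniqueness for McKean--Vlasov SDEs with common noise. \emph{Ann. Probab.} 49, 2021.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit theorems for stochastic processes}. Second edition, Springer, 2003.

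\bibitem{KN} H. Kaneko and S. Nakao. A note on approximation for stochastic differential equations. \emph{S\'eminaire de Probabilit\'es} XXII, 1988.

\bibitem{Ke} A. S. Kechris. \emph{Classical descriptive set theory}. Springer, 1995.

\bibitem{LP} M. Lauri\`ere and O. Pironneau. Dynamic programming for mean--field type control. \emph{C. R. Math.} 352, 2014.

\bibitem{MBKM} M. A. Mezerdi, K. Bahlali, N. Khelfallah and B. Mezerdi. Approximation and generic properties of McKean--Vlasov stochastic equations with continuous coefficients. Preprint, 2019.

\bibitem{MP} M. Motte and H. Pham. Mean--field Markov decision processes with common noise and open--loop controls. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{PW17} H. Pham and X. Wei. Dynamic programming for optimal control of stochastic McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 55, 2017.

\bibitem{PW18} H. Pham and X. Wei. Bellman equation and viscosity solutions for mean--field stochastic control problem. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.

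\bibitem{Ruda} S. Rud\`a. Infinite time horizon optimal control of McKean--Vlasov SDEs. arXiv:2503.20572.

\bibitem{Ru} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 2009.

\bibitem{YW} T. Yamada and S. Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11, 1971.

\end{thebibliography}
\end{document}
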